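\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=32truemm,right=32truemm]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimizing Benchmark-Relative Drawdown Duration:\\
A Short Proof via Quadrature and It\^o's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Sekine and Wunsch on minimizing the
expected discounted time that a benchmark-relative drawdown spends above a
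positive threshold. As in their work, the market has constant coefficients,
and the relative volatility exposure is confined to a compact convex set not
containing the origin. Below the threshold, we construct the value function
by inverting one integral, and the resulting formula displays every sign the
argument needs. Verification uses It\^o's formula only for $C^2$ functions.
The original theorem assumes that the closed-loop reflected equation has a
unique strong solution, which its authors have since shown to be always true.
We prove this as well, from a single estimate that gives both existence and
uniqueness, without local times, weak solutions or changes of measure.
\end{abstract}

\section{Introduction}

A manager who is judged against an index may care about how long the
portfolio lags behind it, and not only by how much. Occupation times measure
this kind of risk. Bayraktar and Young~\cite{BY10} minimize the time that
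wealth spends below a fixed level, and Angoshtari, Bayraktar, and
Young~\cite{ABY15} the lifetime spent in drawdown. Brinker~\cite{Bri21} and
Brinker and Schmidli~\cite{BS22} treat the discounted time in drawdown of an
insurance surplus.

Sekine and Wunsch~\cite{SW26a} pose the corresponding problem relative to a
non-replicable benchmark, with compact convex portfolio constraints. Their
main result, \cite[Theorem~4.4]{SW26a}, identifies the value function and
expresses the optimal feedback as a metric projection. It assumes a growth
condition, written $\bar r<1$ below, and strong well-posedness of the
closed-loop equation. The proof solves a planar system of differential
equations, establishes three sign properties of the solution in a separate
lemma, and concludes by a localized It\^o formula with local time. A revised
version~\cite{SW26b} removes both assumptions. It retains a separate
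existence theorem and sign lemma, and obtains well-posedness from an
additional theorem on reflected equations with bounded Borel drift.

We prove the main theorem in both its original and its revised form. The
statements are due to Sekine and Wunsch; our contribution consists of three
simplifications. First, we take the logarithmic derivative as the unknown
from the outset. It is the inverse function of an explicit integral, so that
one formula replaces both the planar system and the sign lemma. Second, in
the verification we assign to the second derivative at the threshold its left
limit for one inequality and its right limit for the other. We then need
neither local time nor any information on the time spent at the threshold.
These two steps prove the original theorem. Third, one test function shows
that any two controls which almost obey the feedback rule produce almost the
same path. This gives uniqueness for the closed loop and, applied to Euler
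approximations, existence.

The ingredients have a history. Passing to the logarithmic derivative is the
classical Riccati substitution, and the monotonicity of this quantity is
stated in \cite[Lemma~4.1]{SW26b}. (Our comparison with \cite{SW26b} rests on
its text up to the statement of Theorem~4.5. We have not seen its appendix,
which may use the substitution to prove that lemma.) The candidate value
function, the matching at the threshold and the completion of the square are
those of~\cite{SW26a}. In the third step, interpolating between two solutions
is Le Gall's idea~\cite{LG83} for extending Nakao's theorem~\cite{Nak72}; it
is used with more than one source of noise in~\cite{FIKP13}. Our test
function combines the curvature bound of Yamada and Watanabe~\cite{YW71} with
the logarithmic growth used in \cite{CDL08,CJ18}. Building strong solutions
from Euler approximations follows Gy\"ongy and Krylov~\cite{GK96}. Ngo and
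Taguchi~\cite{NT17} apply Le Gall's interpolation to the Euler scheme for
scalar noise without reflection.

Section~2 describes the model and Section~3 the control problem. Section~4
states the results, all of which are proved in Appendix~A.

\section{Model Setup}

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space
satisfying the usual conditions.

\subsection{Relative Wealth and Admissible Controls}

In the market of \cite[Section~2]{SW26a}, the control $\alpha_t$ is the
volatility of the portfolio minus that of the benchmark. The logarithm of
relative wealth, measured from its initial value, is
\[
N^\alpha_t=\int_0^t\alpha_s^\top\d W_s+\int_0^t b(\alpha_s)\d s,
\qquad
b(a):=p+q^\top a-\nu(a),\qquad \nu(a):=\frac{|a|^2}{2}.
\]
The constants $p\in\mathbb R$ and $q\in\mathbb R^d$ are determined by the
market and may be arbitrary here. The set $\mathscr A_{\tilde K}$ of
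admissible controls consists of the progressively measurable processes with
values in a set $\tilde K\subset\mathbb R^d$. The portfolio constraints and
the non-replicability of the benchmark enter through the following standing
assumption.

\begin{ass}\label{ass}
$\tilde K$ is nonempty, compact and convex, and $0\notin\tilde K$.
\end{ass}

Thus, on $\tilde K$, the function $b$ is bounded and Lipschitz, and $\nu$ is
bounded away from zero.

\subsection{Drawdown and State Variable}

The logarithmic drawdown with initial value $x\ge0$ is
\begin{equation}\label{eq:X}
X^\alpha_t:=x-N^\alpha_t+\Phi^\alpha_t,\qquad
\Phi^\alpha_t:=\max_{s\le t}\,(N^\alpha_s-x)^+ .
\end{equation}
By Skorokhod's lemma \cite[Lemma~3.6.14]{KS98}, $\Phi^\alpha$ is the only
continuous nondecreasing process starting at $0$ that keeps
$x-N^\alpha+\Phi^\alpha$ nonnegative and increases only when this process
vanishes. For $s\le t$ and admissible $\alpha,\gamma$, formula \eqref{eq:X}
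gives
\[
|X^\alpha_t-X^\alpha_s|\le2\max_{s\le u\le t}|N^\alpha_u-N^\alpha_s|,
\qquad
|X^\alpha_t-X^\gamma_t|\le2\max_{u\le t}|N^\alpha_u-N^\gamma_u|.
\]
Since $\tilde K$ is bounded, Doob's inequality yields
\begin{align}
\E|X^\alpha_t-X^\alpha_s|&\le C\bigl(\sqrt{t-s}+t-s\bigr),\label{eq:incr}\\
\E\max_{t\le T}|X^\alpha_t-X^\gamma_t|^2
&\le C_T\,\E\int_0^T|\alpha_t-\gamma_t|\d t,\label{eq:lip}
\end{align}
with constants independent of the controls.

\section{Optimization Problem}

Fix a discount rate $\delta>0$ and a threshold $\ell>0$. The problem is
\begin{equation}\label{eq:MP}
\bar U(x):=\inf_{\alpha\in\mathscr A_{\tilde K}}J(x,\alpha),\qquad
J(x,\alpha):=\E\int_0^\infty e^{-\delta t}\one_{\{X^\alpha_t>\ell\}}\d t .
\end{equation}
With $\cL^au:=\nu(a)u''-b(a)u'-\delta u$, its Hamilton--Jacobi--Bellman (HJB)
equation reads
\begin{gather}
\one_{\{x>\ell\}}+\min_{a\in\tilde K}\cL^aU(x)=0
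\qquad(x\ge0,\ x\ne\ell),\label{eq:HJB}\\
U'(0+)=0,\quad \lim_{x\to\infty}U(x)=\frac1\delta,\quad
U(\ell-)=U(\ell+),\quad U'(\ell-)=U'(\ell+).\label{eq:BC}
\end{gather}

\section{Main Results}

\subsection{Results for the Small Drawdown Region}

Define
\[
g(z):=\max_{a\in\tilde K}\frac{\delta+b(a)z}{\nu(a)}-z^2
\qquad(z\in\mathbb R).
\]

\begin{prop}\label{prop:V}
The function $g$ is locally Lipschitz, $g(0)>0$, and $g$ has a smallest
positive zero $z_*$. The formulas
\begin{equation}\label{eq:quad}
\int_0^{h(x)}\frac{\d z}{g(z)}=x,\qquad
V_1(x):=\exp\int_0^xh(y)\d y
\end{equation}
define an increasing $C^1$ bijection $h:[0,\infty)\to[0,z_*)$ and the unique
solution in $C^2([0,\ell])$ of
\begin{equation}\label{eq:IVP}
\min_{a\in\tilde K}\cL^aV=0,\qquad V(0)=1,\qquad V'(0)=0.
\end{equation}
Moreover,
\begin{equation}\label{eq:signs}
V_1'=hV_1,\qquad V_1''=\bigl(g(h)+h^2\bigr)V_1>0.
\end{equation}
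\end{prop}
\begin{proof}
See Appendix~\ref{app:V}.
\end{proof}

\subsection{Results for the Large Drawdown Region}

For $a\in\tilde K$, the quadratic $f_a(r):=\nu(a)r^2+b(a)r-\delta$ has exactly
one positive root $r(a)$. It is negative on $[0,r(a))$, and $r(a)$ is
continuous in $a$. Let $\bar r:=\min_{a\in\tilde K}r(a)>0$, and let
$\mathcal A^\star$ be the set where this minimum is attained. Then
\begin{equation}\label{eq:f}
f_a(\bar r)\le0\quad\text{for all }a\in\tilde K,
\text{ with equality exactly on }\mathcal A^\star .
\end{equation}

\subsection{Results for the Main Optimization Problem}

Following \cite{SW26a}, set
\begin{equation}\label{eq:const}
\kappa^\star:=\frac{1}{\delta\{V_1(\ell)+V_1'(\ell)/\bar r\}},\qquad
C^\star:=\frac{\kappa^\star V_1'(\ell)}{\bar r},
\end{equation}
and
\[
U(x):=\begin{cases}
\kappa^\star V_1(x)&\text{for }0\le x\le\ell,\\
1/\delta-C^\star e^{-\bar r(x-\ell)}&\text{for }x>\ell.
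\end{cases}
\]
Both constants are positive, because $h(\ell)>0$. We write $\Pi_{\tilde K}$
for the metric projection onto $\tilde K$, and $\beta:=U'/(U''+U')$ wherever
the denominator is positive.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold.

\smallskip\noindent{\rm(1)}
$U\in C^1([0,\infty))\cap C^2([0,\ell)\cup(\ell,\infty))$, and $U$ solves
\eqref{eq:HJB}--\eqref{eq:BC}.

\smallskip\noindent{\rm(2)}
For $0\le x<\ell$, the minimizer in \eqref{eq:HJB} is unique and equals
$\Pi_{\tilde K}(\beta(x)q)$, where
\begin{equation}\label{eq:beta}
\beta=\frac{h}{g(h)+h^2+h}\in[0,1).
\end{equation}
For $x>\ell$, the set of minimizers is $\mathcal A^\star$. If $\bar r<1$, then
$\beta(x)=1/(1-\bar r)$ for $x>\ell$, and $\mathcal A^\star$ consists of the
single point $\Pi_{\tilde K}(\beta(x)q)$.

\smallskip\noindent{\rm(3)}
Fix $a^\star\in\mathcal A^\star$. Put $a^*(x):=\Pi_{\tilde K}(\beta(x)q)$ for
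$x<\ell$ and $a^*(x):=a^\star$ for $x\ge\ell$. Consider the equation
\begin{equation}\label{eq:SDE}
\d X^*_t=-a^*(X^*_t)^\top\d W_t-b\bigl(a^*(X^*_t)\bigr)\d t+\d\Phi^*_t,
\qquad X^*_0=x,
\end{equation}
where $X^*\ge0$ and $\Phi^*$ are continuous and adapted, $\Phi^*_0=0$, and
$\Phi^*$ is nondecreasing and increases only when $X^*=0$. Suppose that
\eqref{eq:SDE} has a strong solution for each $x\in[0,\ell]$. Then it has one
for each $x\ge0$. For any solution, the control $\alpha^*_t:=a^*(X^*_t)$
satisfies $X^{\alpha^*}=X^*$ and is optimal for \eqref{eq:MP}. Moreover,
$U\equiv\bar U$ on $[0,\infty)$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{rem}
Theorem~\ref{thm:main} contains \cite[Theorem~4.4]{SW26a}, which is the case
$\bar r<1$. The running maximum $\overline{L^*}$ used there is $\Phi^*$ plus a
constant. The proof does not depend on the next subsection.
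\end{rem}

\subsection{Strong Well-Posedness}

The feedback $a^*$ may jump at $\ell$, in direction as well as in length.
Nevertheless, the hypothesis of Theorem~\ref{thm:main}\,(3) always holds.

\begin{thm}\label{thm:SDE}
Let Assumption~\ref{ass} hold. For every $a^\star\in\mathcal A^\star$ and
$x\ge0$, equation \eqref{eq:SDE} has a strong solution, and any two solutions
driven by $W$ are indistinguishable.
\end{thm}
\begin{proof}
See Appendix~\ref{app:SDE}.
\end{proof}

\begin{rem}
Theorems~\ref{thm:main} and~\ref{thm:SDE} together give
\cite[Theorem~4.4]{SW26b}. Our proof of Theorem~\ref{thm:SDE} uses that the
drift in \eqref{eq:SDE} is a Lipschitz function of the exposure. It does not
cover the arbitrary bounded Borel drifts allowed in the auxiliary result
\cite[Theorem~4.5]{SW26b}.
\end{rem}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:V}}\label{app:V}

The function $g(z)+z^2$ is a maximum of affine functions with bounded
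coefficients. Hence $g$ is locally Lipschitz and $g(z)\to-\infty$ as
$z\to\infty$. As $g(0)>0$, the zero $z_*$ exists, and $0<g(z)\le C(z_*-z)$ on
$[0,z_*)$. Therefore $y\mapsto\int_0^y\d z/g(z)$ maps $[0,z_*)$ increasingly
onto $[0,\infty)$. Its inverse $h$ satisfies $h(0)=0$ and $h'=g(h)>0$, which
gives \eqref{eq:signs}.

For any positive $C^2$ function $V$, with $k:=V'/V$, we have
\[
\min_{a\in\tilde K}\frac{\cL^aV}{\nu(a)V}
=\min_{a\in\tilde K}\Bigl[k'+k^2-\frac{\delta+b(a)k}{\nu(a)}\Bigr]=k'-g(k).
\]
Since $\nu(a)V>0$ and the minima are attained, $\min_a\cL^aV=0$ is equivalent
to $k'=g(k)$. Thus $V_1$ solves \eqref{eq:IVP}. Any other solution has $k=h$
as long as it stays positive, because $g$ is locally Lipschitz. It therefore
agrees with $V_1\ge1$ up to its first zero, so it has no zero and equals
$V_1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

(1) Proposition~\ref{prop:V} gives \eqref{eq:HJB} for $x<\ell$, and
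$U'(0)=0$. For $x>\ell$,
\[
1+\cL^aU(x)=-C^\star e^{-\bar r(x-\ell)}f_a(\bar r).
\]
By \eqref{eq:f}, this is nonnegative and vanishes exactly on
$\mathcal A^\star$. The definitions \eqref{eq:const} say that
$\kappa^\star V_1(\ell)=1/\delta-C^\star$ and
$\kappa^\star V_1'(\ell)=\bar rC^\star$, that is, $U$ and $U'$ are continuous
at $\ell$. The limit at infinity is evident.

\medskip\noindent
(2) Wherever $U''+U'>0$,
\[
\cL^aU=\tfrac12(U''+U')\,|a-\beta q|^2+(\text{terms independent of }a),
\]
so the only minimizer is $\Pi_{\tilde K}(\beta q)$. For $x<\ell$,
\eqref{eq:signs} gives $U''+U'=(g(h)+h^2+h)U>0$, and hence \eqref{eq:beta}.
For $x>\ell$, the minimizers were found in (1), and $U''+U'=(1-\bar r)U'$ is
positive when $\bar r<1$.

\medskip\noindent
(3) Let $w$ equal $U''$ off $\ell$, and let $w(\ell)$ be either of the two
one-sided limits. For both choices and every admissible $\alpha$, we claim
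that
\begin{equation}\label{eq:dynkin}
U(x)=-\E\int_0^\infty e^{-\delta t}
\bigl[\nu(\alpha_t)w-b(\alpha_t)U'-\delta U\bigr](X^\alpha_t)\d t .
\end{equation}
Take continuous functions $w_n$, bounded by $\sup|w|<\infty$, which agree with
$w$ at $\ell$ and outside $(\ell-1/n,\ell+1/n)$. Define $U_n\in C^2$ by
$U_n''=w_n$, $U_n'(0)=0$ and $U_n(0)=U(0)$. Then $w_n\to w$ at every point,
$|U_n'-U'|\le C/n$, and $|U_n(y)-U(y)|\le Cy/n$. Apply It\^o's formula to
$e^{-\delta t}U_n(X^\alpha_t)$. The reflection term vanishes since
$U_n'(0)=0$, and the stochastic integral has a bounded integrand. Also,
$\E X^\alpha_t\le x+C(1+t)$ by \eqref{eq:incr}. Taking expectations and
letting $t\to\infty$ gives \eqref{eq:dynkin} for $(U_n,w_n)$, and dominated
convergence proves the claim.

Choose $w(\ell)=U''(\ell-)$. By \eqref{eq:HJB} and continuity from the left,
the bracket in \eqref{eq:dynkin} is at least $-\one_{\{X^\alpha_t>\ell\}}$.
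Hence $U(x)\le J(x,\alpha)$ for every admissible $\alpha$.

Now let $X^*$ solve \eqref{eq:SDE}. Then $\alpha^*$ is admissible, and
$X^{\alpha^*}=X^*$ by Skorokhod's lemma. Choose $w(\ell)=U''(\ell+)$. By (2)
and continuity from the right, the bracket for $\alpha^*$ equals
$-\one_{\{X^*_t\ge\ell\}}$. Hence $U(x)\ge J(x,\alpha^*)$. So $\alpha^*$ is
optimal and $U(x)=\bar U(x)$.

It remains to find a solution for $x>\ell$. Follow
$x-(a^\star)^\top W_t-b(a^\star)t$ until the time $\rho$ at which it reaches
$\ell$. The strong solution from $\ell$ is a nonanticipating functional of the
driving Brownian motion. On $\{\rho<\infty\}$, continue with this functional
of $W_{\rho+\cdot}-W_\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:SDE}}\label{app:SDE}

Fix $x\ge0$ and $T>0$. Constants $C$ may depend on $x$, $T$ and the model,
but not on the controls or on $\eps,\eta,u$. Write
\[
\|\xi\|:=\E\int_0^T|\xi_t|\d t,\qquad
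\Delta(\alpha):=\|\alpha-a^*(X^\alpha)\|.
\]
The solutions of \eqref{eq:SDE} are exactly the processes $X^\alpha$ with
$\Delta(\alpha)=0$ for every $T$. The denominator in \eqref{eq:beta} is
Lipschitz and positive on $[0,\ell]$, and $\Pi_{\tilde K}$ is Lipschitz. So
$a^*$ is Lipschitz on $[0,\ell)$, and it is constant on $[\ell,\infty)$. Thus
\begin{equation}\label{eq:jump}
|a^*(y)-a^*(z)|\le C\bigl(|y-z|+\chi(y,z)\bigr),\qquad
\chi(y,z):=\one_{\{y\wedge z<\ell\le y\vee z\}}.
\end{equation}

\medskip\noindent\textbf{Step 1: Time spent near the threshold.}
Let $\alpha,\gamma$ be admissible, $u\in[0,1]$, and
$Z^u:=uX^\alpha+(1-u)X^\gamma$. This process is the sum of a bounded drift, a
nondecreasing process, and $-\int\zeta^\top\d W$, where
$\zeta:=u\alpha+(1-u)\gamma$ lies in $\tilde K$ by convexity. For $\eps>0$,
the function $G(z):=z+\sqrt{(z-\ell)^2+\eps^2}$ satisfies $0\le G'\le2$ and
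$G''(z)\ge(3\eps)^{-1}\one_{\{|z-\ell|\le\eps\}}$. By It\^o's formula and
\eqref{eq:incr},
\[
\E\int_0^T\nu(\zeta_t)G''(Z^u_t)\d t
\le2\,\E|Z^u_T-x|+2T\max_{\tilde K}|b|\le C.
\]
As $\nu$ is bounded away from zero on $\tilde K$, we obtain
\begin{equation}\label{eq:occ}
\bigl\|\one_{\{|Z^u-\ell|\le\eps\}}\bigr\|\le C\eps .
\end{equation}

\medskip\noindent\textbf{Step 2: Comparison of two controls.}
Put $D:=X^\alpha-X^\gamma$. If $\chi(y,z)=1$, then a part of length at least
$\eps\wedge|y-z|$ of the segment from $y$ to $z$ lies within $\eps$ of $\ell$.
Hence
\[
\frac{\chi(y,z)}{|y-z|+\eps}
\le\frac1\eps\int_0^1\one_{\{|uy+(1-u)z-\ell|\le\eps\}}\d u .
\]
Together with \eqref{eq:jump}, \eqref{eq:occ} and the triangle inequality,
this gives
\begin{equation}\label{eq:ratio}
\Bigl\|\frac{\alpha-\gamma}{|D|+\eps}\Bigr\|
\le C+\frac{\Delta(\alpha)+\Delta(\gamma)}{\eps}.
\end{equation}
Let $\varphi_\eps$ be the even $C^2$ function with $\varphi_\eps(0)=0$ and
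\[
\varphi_\eps'(z)=\frac{\Lambda(z)}{1+(z+\eps)\Lambda(z)},\qquad
\Lambda(z):=\log\Bigl(1+\frac z\eps\Bigr)\qquad(z\ge0).
\]
For $z\ge0$ we have
$\varphi_\eps''=(\Lambda'-\Lambda^2)/(1+(z+\eps)\Lambda)^2\le\Lambda'$. So,
on all of $\mathbb R$,
\[
z\varphi_\eps'(z)\ge0,\qquad
|\varphi_\eps'(z)|\le\frac1{|z|+\eps},\qquad
\varphi_\eps''(z)\le\frac1{|z|+\eps}.
\]
As $\eps\downarrow0$, we have $\varphi_\eps'(z)\to1/z$ for $z>0$. By Fatou's
lemma, $\varphi_\eps(\eta)\to\infty$ for every $\eta>0$.

Apply It\^o's formula to $\varphi_\eps(D)$, noting that $D_0=0$. Both
reflection terms are nonpositive, because $D\le0$ when $\Phi^\alpha$ increases
and $D\ge0$ when $\Phi^\gamma$ increases. The stochastic integral has a
bounded integrand. Hence, for $t\le T$,
\[
\E\varphi_\eps(D_t)
\le\E\int_0^t
\frac{\frac12|\alpha_s-\gamma_s|^2+|b(\alpha_s)-b(\gamma_s)|}{|D_s|+\eps}\d s
\le C\,\Bigl\|\frac{\alpha-\gamma}{|D|+\eps}\Bigr\| .
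\]
By \eqref{eq:ratio} and Markov's inequality, for all $\eps,\eta>0$,
\begin{equation}\label{eq:stab}
\sup_{t\le T}\P\bigl(|X^\alpha_t-X^\gamma_t|>\eta\bigr)
\le\frac{C}{\varphi_\eps(\eta)}
\Bigl(1+\frac{\Delta(\alpha)+\Delta(\gamma)}{\eps}\Bigr).
\end{equation}

\medskip\noindent\textbf{Step 3: Uniqueness and existence.}
For two solutions, $\Delta(\alpha)=\Delta(\gamma)=0$. Letting
$\eps\downarrow0$ in \eqref{eq:stab} and using continuity of paths proves
uniqueness.

For existence, note that $\chi(y,z)=1$ and $|y-z|\le\eta$ imply
$|y-\ell|\le\eta$. By \eqref{eq:jump}, the boundedness of $a^*$, and
\eqref{eq:occ} with $u=1$, every admissible $\alpha$ and every measurable
process $Y\ge0$ satisfy
\begin{equation}\label{eq:cont}
\|a^*(X^\alpha)-a^*(Y)\|
\le C\Bigl(\eta+\int_0^T\P\bigl(|X^\alpha_t-Y_t|>\eta\bigr)\d t\Bigr)
\qquad(\eta>0).
\end{equation}
Define controls $\alpha^n$ and $X^n:=X^{\alpha^n}$ recursively by
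$\alpha^n_t:=a^*(X^n_{k/n})$ for $k/n\le t<(k+1)/n$. By \eqref{eq:incr} and
\eqref{eq:cont}, $\Delta(\alpha^n)\le C(\eta+\eta^{-1}n^{-1/2})$ for every
$\eta>0$, so $\Delta(\alpha^n)\to0$. In \eqref{eq:stab}, let first
$n,m\to\infty$ and then $\eps\downarrow0$. This shows that
$\sup_{t\le T}\P(|X^n_t-X^m_t|>\eta)\to0$ for every $\eta>0$. By
\eqref{eq:cont},
\[
\|\alpha^n-\alpha^m\|
\le\Delta(\alpha^n)+\Delta(\alpha^m)+\|a^*(X^n)-a^*(X^m)\|\longrightarrow0.
\]
Hence there is a $\tilde K$-valued process $\alpha$, progressively measurable
for the augmented filtration of $W$, with $\|\alpha^n-\alpha\|\to0$ for every
$T$. Finally, \eqref{eq:lip} and \eqref{eq:cont} give
\[
\Delta(\alpha)
\le\|\alpha-\alpha^n\|+\Delta(\alpha^n)+\|a^*(X^n)-a^*(X^\alpha)\|
\longrightarrow0.
\]
Thus $X^\alpha$ is a strong solution of \eqref{eq:SDE}. \qed

\end{document}
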